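# Classification of the well-posed inverse singular value problems with multiple and zero singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inverse singular value problem for a real analytic family of real $m\times n$ matrices with $n$ parameters, $m\ge n$, near a solution whose singular values may be multiple or zero. The usual nonsingularity assumption on the relative generalized Jacobians is shown to be equivalent to Lipschitz well-posedness, and all families satisfying it are determined. They are exactly the families which, in suitable analytic coordinates and analytic orthonormal bases, are locally direct sums of explicit blocks of sizes $1\times1$, $3\times2$ and $3\times3$. This gives the exact number of local solutions for nearby distinct and positive data. It also identifies the well-posed problems for which the Newton step obeys a quadratic estimate uniformly in the data. For additive inverse eigenvalue problems with an irreducible symmetric matrix, the assumption is shown to fail at every solution with a multiple eigenvalue.

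**Keywords.** Inverse singular value problem, relative generalized Jacobian, metric regularity, analytic singular value decomposition, Newton's method

**AMS subject classification.** 65F18, 15A18, 15A29, 47A55

## 1 Introduction

An inverse singular value problem (ISVP) asks for a matrix with a given structure and prescribed singular values; see [5] for background and applications. We study the parameterized problem introduced by Chu [4]. Let $m\ge n$, let $A_0,\dots,A_n\in\mathbb R^{m\times n}$, and put
$$A(c):=A_0+\sum_{i=1}^n c_iA_i,\qquad c\in\mathbb R^n. \tag{1.1}$$
The vector $\sigma(c)$ of singular values of $A(c)$ lies in the cone $K:=\{\omega\in\mathbb R^n:\omega_1\ge\dots\ge\omega_n\ge0\}$. Given $\sigma^*\in K$, one seeks a solution $c^*$ of
$$f(c):=\sigma(c)-\sigma^*=0. \tag{1.2}$$
Locally, the symmetric inverse eigenvalue problem is a special case, since a shift makes the matrices positive definite.

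When the entries of $\sigma^*$ are distinct and positive, $f$ is analytic near $c^*$. Nonsingularity of $f'(c^*)$ then gives both stability of the solution and fast convergence of Newton-type methods [2, 3, 4, 21]. Multiple or zero values destroy this smoothness in general. For eigenvalues, Friedland, Nocedal and Overton [7] observed that the problem is then typically overdetermined, and analysed Newton's method assuming bounded inverse Jacobians along the iterates. Sun and Sun [20] formulated a condition at the solution itself. Put
$$\mathcal S:=\{c:\sigma(c)\in\operatorname{int}K\},$$
and let the relative generalized Jacobian $\partial_{Q|\mathcal S}f(c^*)$ be the set of limits of $f'(c)$ as $c\to c^*$ in $\mathcal S$. For the ISVP, the condition reads
$$c^*\in\operatorname{cl}\mathcal S\quad\text{and every }J\in\partial_{Q|\mathcal S}f(c^*)\text{ is nonsingular.} \tag{1.3}$$

This condition was used by Shen, Li and Jin [19] for multiple eigenvalues, and by Shen, Hu, Li and Yao [17, 18] for square ISVPs with multiple and zero singular values. More recently, Yu, Wang, Shen and Li [22] obtained convergence for $m\ge n$ when the iterates accumulate at a solution where one Jacobian-like matrix is nonsingular. These theorems concern data that are attained exactly. They leave open which problems satisfy (1.3), and which remain stably solvable when the data are perturbed.

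We call the ISVP *well posed at* $c^*$ if, for some $\gamma>0$,
$$\operatorname{dist}\big(c,\sigma^{-1}(\omega)\big)\le\gamma\|\sigma(c)-\omega\|\quad\text{for all }c\text{ near }c^*\text{ and all }\omega\in K\text{ near }\sigma(c^*). \tag{1.4}$$
This is metric regularity [6] of $\sigma$ as a map into $K$.

The aim of this paper is to answer both questions, for all $m\ge n$ and all multiplicities. The answer involves three types of blocks in variables $x,y,z$, where $\mu\ge0$ is a constant:
$$\text{(I)}\quad [\,\mu+z\,];$$
$$\text{(II)}\quad \begin{bmatrix}x+py&0\\ y&x\\ qy&0\end{bmatrix},\qquad p^2(1+p^2+q^2)<8q^2;$$
$$\text{(III)}\quad (\mu+z)I+\begin{bmatrix}x&py&qy\\ py&y&0\\ qy&0&-y\end{bmatrix},\qquad 9(p^2-q^2)^2<8(p^2+q^2+1)(p^2+q^2-2).$$
Theorem 4.1 shows that (1.3) and (1.4) are equivalent, and that they hold if and only if $A$ is locally a direct sum of such blocks, in analytic orthonormal bases and analytic coordinates. Each block has its own coordinates, and its coefficients $p,q$ are analytic functions of $c$. Thus, however large the multiplicities are, a well-posed problem decouples into pieces with at most three columns. Blocks of type II occur only when $m>n$.

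The theorem is also a result in perturbation theory. Rellich's analytic diagonalization of symmetric matrices [16] fails for several parameters. Kurdyka and Paunescu [10] recovered it after blowing up the parameter space. Parusiński and Rond [15] proved it, with a singular value version, when the discriminant is a monomial times a unit. We use no such hypothesis, and our change of parameters is a local diffeomorphism. For linear families, our result is a rigidity statement in the spirit of Motzkin and Taussky [14].

Section 2 collects the analytic tools. Section 3 shows that a reflection group acts on the branches of solutions, and determines the stabilizer. One step there adapts the argument by which rotation groups arise when an orbit space is a manifold [1, 12, 13]. Section 4 proves the normal form, and Section 5 gives consequences and examples.

## 2 Preliminaries

From now on, $A$ is any real analytic map from a neighborhood of $c^*\in\mathbb R^n$ to $\mathbb R^{m\times n}$, and $\sigma^*=\sigma(c^*)$. Analytic functions are understood as germs. Let $\mu_1>\dots>\mu_k$ be the distinct positive entries of $\sigma^*$, with multiplicities $s_1,\dots,s_k$, and let $t\ge0$ be the number of zero entries. The corresponding index sets are called *clusters*. Let $\Sigma^*\in\mathbb R^{m\times n}$ be the diagonal matrix with diagonal $\sigma^*$.

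The spectral subspaces of $A^TA$ belonging to the clusters have analytic orthonormal bases $V_1,\dots,V_k,V_0$. Take the polar decompositions $AV_j=U_j(\mu_jI+F_j)$ for $j\ge1$, and complete $U_1,\dots,U_k$ to an analytic orthogonal matrix. This gives a *reduction*
$$U(c)^TA(c)V(c)=\Sigma^*+F(c),\qquad F=\operatorname{Diag}(F_1,\dots,F_k,F_0),\qquad F(c^*)=0. \tag{2.1}$$
Here $F_j$ is symmetric of order $s_j$ for $j\ge1$, and $F_0$ has size $(m-n+t)\times t$.

For a block matrix $M$ of this shape, let $\lambda(M)\in\mathbb R^n$ list the eigenvalues of $M_1,\dots,M_k$ and the singular values of $M_0$, each block in decreasing order. Then $f=\lambda\circ F$ near $c^*$. Using the Hoffman–Wielandt and Mirsky inequalities [8], we have
$$\|\lambda(M)\|=\|M\|_F,\qquad \|\lambda(M)-\lambda(M')\|\le\|M-M'\|_F. \tag{2.2}$$

The range $K^*$ of $\lambda$ is the tangent cone of $K$ at $\sigma^*$. It is a closed chamber of the reflection group $W$ of signed permutations fixing $\sigma^*$, which has order $2^t\,t!\,s_1!\cdots s_k!$. Let $r_i$ be the reflections in the facets of $K^*$, and let $m_{ij}$ be the order of $r_ir_j$. We use three standard facts [9, Chapter 1]:

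- every $W$-orbit meets $K^*$ exactly once;
- the stabilizer $W_\omega$ of $\omega\in K^*$ is generated by the $r_i$ that fix $\omega$;
- the relations $(r_ir_j)^{m_{ij}}=1$ give a presentation of $W$.

Faces of $K^*$ are taken relatively open. The *depth* of $\omega\in K^*$ is the codimension of its face. We give the same depth to the points of $W\omega$ and to every $c$ with $f(c)=\omega$. Depth one thus means a single double positive singular value or a single zero.

Finally, put
$$L:=F'(c^*),\qquad F^\varepsilon(h):=\varepsilon^{-1}F(c^*+\varepsilon h),\qquad F^0:=L,\qquad f^\varepsilon:=\lambda\circ F^\varepsilon.$$
The map $F^\varepsilon(h)$ is jointly analytic in $(\varepsilon,h)$. We call the family $\Sigma^*+Lh$ the *tangent problem*. For small $h$, its singular values are $\sigma^*+f^0(h)$. The depth of $h$ is that of $f^0(h)$.

**Lemma 2.1.** *Conditions* (1.3) *and* (1.4) *are each equivalent to the following: near $c^*$, the set $\mathcal S$ is dense and $\|f'(c)^{-1}\|$ is bounded on $\mathcal S$. In particular, the well-posed points form an open set.*

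*Proof.* The complement of $\mathcal S$ is the zero set of an analytic function, namely the determinant of $A^TA$ times its discriminant. Also, $f'$ is bounded on $\mathcal S$ near $c^*$. Hence (1.3) is equivalent to the stated property.

If (1.4) holds, data in $\operatorname{int}K$ show that $c^*\in\operatorname{cl}\mathcal S$. For $c\in\mathcal S$, taking $\omega=\sigma(c)+\delta v$ and letting $\delta\to0$ gives $\|f'(c)^{-1}\|\le\gamma$.

Conversely, let $\gamma$ bound the inverses. Take $c^0\in\mathcal S$ near $c^*$ and $\omega\in\operatorname{int}K$ near $\sigma^*$. Along the solution of
$$\dot c=f'(c)^{-1}(\omega-\sigma(c^0)),\qquad c(0)=c^0,$$
the vector $\sigma(c)$ follows a segment in $\operatorname{int}K$, and the speed is at most $\gamma\|\omega-\sigma(c^0)\|$. The solution therefore stays in a compact subset of $\mathcal S$ and exists until time $1$. This proves (1.4) for such pairs. The general case follows by density and compactness. □

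**Lemma 2.2.** *Let the ISVP be well posed at $c^*$.*

(i) *The tangent problem is well posed at all small $h$, the map $f^0$ is onto $K^*$, and $L$ is injective. In particular, $\|f(c)\|\ge\kappa\|c-c^*\|$ near $c^*$ for some $\kappa>0$.*

(ii) *Let $f^0(h_0)$ lie in a face $\Phi$ of codimension $d$, and let $\mathcal N$ be a neighborhood of $h_0$. For each small $\varepsilon>0$, the set $\{h\in\mathcal N:f^\varepsilon(h)\in\Phi\}$ has positive $(n-d)$-dimensional Hausdorff measure. The set of such pairs $(\varepsilon,h)$ has positive $(n-d+1)$-dimensional measure in every neighborhood of $(0,h_0)$.*

*Proof.* For $h$ and $\omega\in K^*$ in bounded sets and small $\varepsilon>0$, rescaling (1.4) gives
$$\operatorname{dist}\big(h,(f^\varepsilon)^{-1}(\omega)\big)\le\gamma\|f^\varepsilon(h)-\omega\|. \tag{2.3}$$
By compactness, this also holds for $\varepsilon=0$. So the Lipschitz map $\lambda$ takes the range of $L$ onto the $n$-dimensional cone $K^*$, and $L$ has rank $n$. Together with (2.2), this proves (i).

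By (2.3), $f^\varepsilon(\mathcal N)$ contains a fixed relative neighborhood of $f^0(h_0)$ in $\Phi$ for all small $\varepsilon$. Assertion (ii) follows because $(\varepsilon,h)\mapsto(\varepsilon,f^\varepsilon(h))$ is locally Lipschitz. □

**Lemma 2.3.** *Let $g$ be a vector-valued analytic map near $0\in\mathbb R^l$, with $g(0)=0$ and $\operatorname{rank}g'(0)\ge r$. Suppose that $g^{-1}(0)$ has positive $(l-r)$-dimensional measure in every neighborhood of $0$. Then $g^{-1}(0)$ is locally an analytic submanifold of codimension $r$. If $r=1$, then $g=\varphi\tilde g$ with $\varphi$ scalar, both factors analytic, and $\tilde g(0)\ne0$.*

*Proof.* Choose $r$ components with independent differentials. Their common zero set is locally a connected analytic manifold. The other components vanish on a subset of it of positive measure, and hence on all of it. If $r=1$, every component is therefore divisible by the chosen one. □

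**Lemma 2.4.** *Let the ISVP be well posed at $c^*$, and let $h_0$ have depth at most one.*

(i) *Near $(0,h_0)$, the blocks $F_j^\varepsilon(h)$, $j\ge1$, have analytic orthogonal diagonalizations. The block $F_0^\varepsilon(h)$ has an analytic singular value decomposition, with signs allowed in the singular values.*

(ii) *If the depth is one, then the difference of the two colliding entries of $f^0(h)$, or the vanishing singular value, is not $O(\|h-h_0\|^2)$.*

*Proof.* Depth zero is standard. At depth one, split off the other values as in (2.1). What remains is a symmetric $2\times2$ matrix or one column. Let $g(\varepsilon,h)$ be the traceless part of that matrix, or that column.

For $\varepsilon=0$ this construction is, up to scaling, a reduction of the tangent problem at a small positive multiple of $h_0$. Its derivative is injective by Lemma 2.2(i). Apart from $g$, it consists of only $n-1$ scalar functions. Hence $\partial_hg(0,h_0)\ne0$, which proves (ii).

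Lemmas 2.2(ii) and 2.3 now give $g=\varphi\tilde g$ with $\tilde g\neq0$. Diagonalizing the matrix $\tilde g$, which has simple eigenvalues, or normalizing the column $\tilde g$, proves (i). □

## 3 The branches of solutions

In this section the ISVP is well posed at $c^*$. Choose a small $r>0$ and then a small $\rho<\kappa r$. Let $\mathbf B$ be the open ball of radius $\rho$ about $0$, and put
$$X:=\{c:\|c-c^*\|<r,\ f(c)\in\mathbf B\}.$$
By Lemmas 2.1 and 2.2, $f:X\cap\mathcal S\to\mathbf B\cap\operatorname{int}K^*$ is a proper local diffeomorphism onto a convex set. It therefore has finitely many inverse maps $\psi$, which we call the *branches* at $c^*$. Their number $N(c^*)$ is the number of solutions near $c^*$ for any data in $\operatorname{int}K$ close enough to $\sigma^*$.

The branches are Lipschitz, so they extend to $\mathbf B\cap K^*$ with $\psi(0)=c^*$. Their images cover $X$ because $\mathcal S$ is dense. The branches at a point $c\in X$ are the restrictions of those $\psi$ with $\psi(f(c))=c$.

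For the tangent problem we may take $X=\mathbf B=\mathbb R^n$. Its branches are positively homogeneous, since $\delta^{-1}\psi(\delta\,\cdot)$ is a branch depending continuously on $\delta>0$.

**Lemma 3.1.** *There is a bijection from the branches at $c^*$ to those of the tangent problem. If two branches agree on a facet, so do their images.*

*Proof.* The maps $\varepsilon^{-1}(\psi(\varepsilon\,\cdot)-c^*)$ are uniformly Lipschitz. Along a common sequence $\varepsilon\to0$ they converge to continuous right inverses of $f^0$, that is, to branches. For $\omega\in\operatorname{int}K^*$, every solution of $f^0(h)=\omega$ has a nonsingular Jacobian. By the implicit function theorem, exactly one solution of $f^\varepsilon(h)=\omega$ lies near it. So passage to the limit is a bijection, and it preserves agreement on facets. □

**Lemma 3.2.** *If $c\in X$ has depth one, then $N(c)=2$. If $c$ has depth two, then:*

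(i) *$N(c)=4$ for two double positive singular values, or one double positive value and one zero;*

(ii) *$N(c)\in\{2,6\}$ for a triple positive value;*

(iii) *$N(c)\in\{4,8\}$ for a double zero.*

*Proof.* By Lemma 3.1 we may pass to the tangent problem at $c$. Restrict it to the subspace $\Pi$ on which the blocks of the positive clusters have trace zero. Since $f^0$ is onto, $\dim\Pi$ equals the depth. At depth one, a line is mapped onto a ray, so $N=2$.

At depth two, the branches cut the plane $\Pi$ into $N$ sectors. Each sector has one boundary ray over each of the two facets. So there are $N$ boundary rays, and their two types alternate.

In case (i), the rays of one type form the kernel of a nonzero linear map on $\Pi$. There are two of them, so $N=4$.

In case (ii), the rays form the zero set of the discriminant, a nonzero nonnegative binary form of degree six. It vanishes on at most three lines, so $N\le6$. The map $h\mapsto-h$ shifts the cyclic order of the rays by $N/2$ and exchanges the types. Hence $N/2$ is odd.

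In case (iii), the rays on which the smaller singular value vanishes form the zero set of a Gram determinant. This is a nonzero nonnegative quartic, so there are two or four such rays. □

We shall use the following general position fact. Removing from a connected open subset of $\mathbb R^n$ a closed set covered by finitely many Lipschitz images of subsets of $\mathbb R^{n-2}$ preserves connectedness. With $n-3$ in place of $n-2$, it also preserves simple connectedness. Indeed, almost every small translate of a smooth path, respectively disc, misses the set. The fact applies to the points of $X$ of depth at least two, respectively three, since these are images of faces under branches.

**Lemma 3.3.** *There are a subgroup $G\subset W$ and a map $\Psi:\mathbf B\to X$ inducing a homeomorphism $\mathbf B/G\to X$, such that*
$$f(\Psi(w\omega))=\omega\qquad(w\in W,\ \omega\in\mathbf B\cap K^*).$$
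*The tangent problem has the same group $G$, with $\Psi$ positively homogeneous on $\mathbb R^n$. The pair of groups at a point $\Psi(\xi)$ is conjugate to the pair of stabilizers $(W_\xi,G_\xi)$, and*
$$N(\Psi(\xi))=|W_\xi|/|G_\xi|. \tag{3.1}$$

*Proof.* Fix a branch $\psi$. By Lemma 3.2, at each point of the $i$th facet exactly one other branch agrees with $\psi$. The agreement sets are closed and disjoint, and the facet is connected. So this other branch is the same along the whole facet. Call it $\psi r_i$. This defines an involution without fixed points on the set of branches.

These involutions act transitively. Indeed, the unions of the images of the branches in the different orbits are closed in $X$, and they are disjoint on the connected set of points of depth at most one. Applying this at $\psi(\omega)$, we find that $\psi'(\omega)=\psi(\omega)$ if and only if $\psi'$ is obtained from $\psi$ by involutions $r_i$ fixing $\omega$.

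In particular, an orbit of $r_i$ and $r_j$, $i\ne j$, is an alternating cycle of length $N(c)$ for a point $c$ of depth two. By Lemma 3.2 this length divides $2m_{ij}$, which is $4$, $6$ and $8$ in the three cases. The Coxeter relations therefore hold, and $W$ acts transitively on the branches from the right.

Let $G$ be the stabilizer of a branch $\psi_0$, and define
$$\Psi(w\omega):=(\psi_0w)(\omega).$$
By the above, $(\psi_0w)(\omega)=(\psi_0w')(\omega)$ exactly when $w'\in GwW_\omega$. So $\Psi$ is well defined, and its fibres are the $G$-orbits. It is continuous, proper and onto, and hence induces a homeomorphism.

The branches through $\Psi(w\omega)$ form the orbit $\psi_0wW_\omega$. This gives the assertion on stabilizers and (3.1). Finally, the bijection in Lemma 3.1 commutes with the involutions, so the tangent problem has the same group. □

A *signed 3-cycle* is a conjugate of a 3-cycle by sign changes. A *double sign change* negates exactly two coordinates. The *support* of a signed permutation is the set of indices $i$ for which it moves the basis vector $e_i$.

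**Lemma 3.4.** *For a suitable choice of $\psi_0$, the group $G$ is generated by 3-cycles and double sign changes with pairwise disjoint supports.*

*Proof.* Let $G_0$ be the normal subgroup of $G$ generated by the $G_\xi$ with $\xi$ of depth at most two. Let $\mathbf B'\subset\mathbf B$ be the connected set of these points. The group $G/G_0$ acts freely on $\mathbf B'/G_0$, so $\mathbf B'/G_0\to\mathbf B'/G$ is a connected covering. Since $X\cong\mathbf B/G$ is contractible, general position shows that $\mathbf B'/G$ is simply connected. Hence $G=G_0$.

By (3.1) and Lemma 3.2, $G$ contains no reflection. At depth two, $G_\xi$ is therefore a rotation group. It is trivial in case (i), of order $1$ or $3$ in case (ii), and of order $1$ or $2$ in case (iii). Thus $G$ is generated by signed 3-cycles and double sign changes, and it induces only even permutations of the indices. Moreover, $G$ contains no conjugate of $(1\,2)(3\,4)$, because a generic fixed point of such an element falls under case (i).

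We also need a parity property. For a nonempty subset $T$ of the zero cluster, let $G_T$ consist of the elements of $G$ supported in $T$. Then
$$G_T\text{ has an even number of orbits on }\{\pm e_i:i\in T\}. \tag{3.2}$$
To see this, choose $\xi\in\mathbf B$ such that $\sigma^*+\xi$ vanishes exactly on $T$ and has distinct absolute values elsewhere. Then $G_\xi=G_T$. Apply Lemma 3.3 to the tangent problem at $\Psi(\xi)$. The orbits in (3.2) correspond to those $h$ for which the last block has singular values $(1,0,\dots,0)$ and all other blocks vanish. The involution $h\mapsto-h$ acts freely on this set, which proves (3.2).

Now suppose that two generators $\pi,\pi'$ have intersecting supports and generate different cyclic groups. Let $T$ be the union of their supports.

If both are double sign changes, then $|T|=3$, and $e_i$ and $-e_i$ lie in the same $G_T$-orbit for every $i\in T$. Since $G_T$ permutes $T$ evenly, it has one or three orbits. This contradicts (3.2).

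If $\pi$ is a double sign change and $\pi'$ is a signed 3-cycle, then $\pi$ and $\pi'\pi\pi'^{-1}$ fall under the preceding case.

If both are signed 3-cycles, they generate a group that is transitive on $T$. It has one or two orbits on $\{\pm e_i:i\in T\}$. If it has one, then $T$ lies in the zero cluster and (3.2) fails. If it has two, a change of signs turns $\pi$ and $\pi'$ into ordinary 3-cycles with different, intersecting supports. They generate the alternating group on four or five letters, which contains a double transposition. This is also excluded.

So the supports are disjoint. Changing $\psi_0$ conjugates $G$ in $W$, and a conjugation by sign changes in the zero cluster removes the signs from the 3-cycles. □

## 4 The normal form

We begin with the blocks themselves. For $u\in\mathbb R^3$ with $\nu:=\|u\|^2>0$, consider
$$B=\begin{bmatrix}x+u_1y&0\\ u_2y&x\\ u_3y&0\end{bmatrix}, \tag{4.1}$$
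with singular values $\theta_1\ge\theta_2$. We have
$$\operatorname{tr}B^TB=2x^2+2u_1xy+\nu y^2,\qquad \det B^TB=x^2\big((x+u_1y)^2+u_3^2y^2\big).$$
The Jacobian determinant of these two functions is $-4xyQ_2$, where
$$Q_2:=2(u_1^2+u_2^2)x^2+3\nu u_1xy+\nu(u_1^2+u_3^2)y^2.$$
Hence, wherever $\theta_1>\theta_2>0$,
$$\theta_1\theta_2(\theta_1^2-\theta_2^2)\,\Big|\det\frac{\partial\theta}{\partial(x,y)}\Big|=|xyQ_2|. \tag{4.2}$$
The form $Q_2$ is definite if and only if $\nu u_1^2<8u_2^2u_3^2$. For $u=(p,1,q)$, this is the inequality in (II).

Next take the matrix in (III) with arbitrary $p,q$, and let $\theta_1\ge\theta_2\ge\theta_3$ be its eigenvalues. When $\mu+z=0$, its characteristic polynomial is
$$\theta^3-x\theta^2-(1+p^2+q^2)y^2\theta+xy^2-(p^2-q^2)y^3.$$
For general $z$, the Jacobian determinant of the three coefficients with respect to $(x,y,z)$ is $\pm2yQ_3$, where
$$Q_3:=2x^2-3(p^2-q^2)xy+(p^2+q^2+1)(p^2+q^2-2)y^2.$$
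Hence, wherever the eigenvalues are simple,
$$\prod_{i<j}(\theta_i-\theta_j)\,\Big|\det\frac{\partial\theta}{\partial(x,y,z)}\Big|=2|yQ_3|. \tag{4.3}$$
The form $Q_3$ is definite if and only if the inequality in (III) holds.

We call a block *degenerate* at a point where the factor in front of the determinant in (4.2) or (4.3) vanishes.

**Lemma 4.1.** *Consider a block of type* II, *respectively* III, *with constant $p,q$. It is degenerate exactly where $xy=0$, respectively $y=0$. Elsewhere the inverse Jacobian of $\theta$ is bounded, locally uniformly in $(p,q)$. Each nondegenerate list $\theta$ is attained four times, respectively twice.*

*Proof.* Degeneracy on the stated sets is clear. Off them, the coefficient maps above are local diffeomorphisms. Their values are then interior to the set of attainable coefficients, so the block is nondegenerate.

For type II we have $\theta_2=O(|x|)$ and $\theta_1-\theta_2=O(|y|)$. So the factor in (4.2) is $O(|xy|(x^2+y^2))$. Likewise, the factor in (4.3) is $O(|y|(x^2+y^2))$. Since $Q_2$ and $Q_3$ are definite, the determinants are bounded away from zero. The Jacobians are bounded, and hence so are their inverses.

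Finally, the nondegenerate set has four, respectively two, components. On each, $\theta$ is a proper local diffeomorphism onto a convex open cone, and thus a bijection. □

In the next three lemmas the ISVP is well posed at $c^*$.

**Lemma 4.2.** *After a linear change of parameters and constant orthogonal changes of bases within the clusters, $\Sigma^*+Lh$ is a direct sum of blocks* (I)–(III) *with constant $p,q$, padded with zero rows. Each block has its own coordinates.*

*Proof.* Partition the indices into the supports of the generators in Lemma 3.4 and singletons. Each part $\alpha$ lies in one cluster. The space $\mathbb R^n/G$ is the metric product of the corresponding quotients of the spaces $\mathbb R^\alpha$. Each factor is homeomorphic to $\mathbb R^{|\alpha|}$, because the quotient of a plane by a finite rotation group is homeomorphic to a plane.

Give the parameter space the Euclidean norm $|h|:=\|Lh\|_F$. Let $\Lambda:\mathbb R^n\to\mathbb R^n/G$ be the inverse of the homeomorphism in Lemma 3.3 for the tangent problem. On the image of the branch $\psi_0w$, it is represented by $w\lambda(Lh)$. These finitely many closed images cover $\mathbb R^n$. Applying (2.2) along a segment therefore gives
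$$\|\Lambda(h)\|=|h|,\qquad \operatorname{dist}(\Lambda(h),\Lambda(h'))\le|h-h'|. \tag{4.4}$$

*Step 1: splitting of the parameters.* Let $Z_\alpha$ be the cone of those $h$ for which $\Lambda(h)$ is supported in $\alpha$. Define $Z_{\alpha^c}$ likewise. We claim that these are complementary orthogonal subspaces, and we may assume $\alpha^c\ne\emptyset$.

By (4.4), $\langle h,h'\rangle\le0$ for $h\in Z_\alpha$ and $h'\in Z_{\alpha^c}$. So the convex cone $C$ generated by $Z_\alpha$ meets $Z_{\alpha^c}$ only at $0$. Suppose that $C$ is not a subspace, and choose $v\in C$ with $-v\notin C$. The straight homotopy to $v$ contracts $Z_\alpha\setminus\{0\}$ within $\mathbb R^n\setminus Z_{\alpha^c}$. The latter set retracts onto $Z_\alpha\setminus\{0\}$, by deleting the coordinates of $\Lambda$ outside $\alpha$. Then $\mathbb R^{|\alpha|}\setminus\{0\}$ would be contractible, which is false.

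So $C$ is a subspace. The same holds for the convex cone generated by $Z_{\alpha^c}$, and the two subspaces are orthogonal. They contain closed topological copies of $\mathbb R^{|\alpha|}$ and $\mathbb R^{n-|\alpha|}$. By invariance of domain they have exactly these dimensions, and they equal $Z_\alpha$ and $Z_{\alpha^c}$. In particular, $\mathbb R^n=\bigoplus_\alpha Z_\alpha$.

*Step 2: splitting of the matrices.* Let $h\in Z_\alpha$ and $h'\in Z_{\alpha^c}$. Write $\Lambda(h)=(b,0)$, $\Lambda(h')=(0,b')$ and $\Lambda(h+h')=(a,a')$. By (4.4),
$$\operatorname{dist}(a,b)^2+\|a'\|^2\le|h'|^2,\qquad \|a\|^2+\operatorname{dist}(a',b')^2\le|h|^2.$$
Since $\|a\|^2+\|a'\|^2=|h|^2+|h'|^2$, we get $a=b$ and $a'=b'$.

Write $\widehat M:=\begin{bmatrix}0&M\\ M^T&0\end{bmatrix}$, and put $Y=\widehat{Lh}$ and $Y'=\widehat{Lh'}$. It follows that
$$\operatorname{tr}(Y+\delta Y')^4=\operatorname{tr}Y^4+\delta^4\operatorname{tr}Y'^4\qquad(\delta>0).$$
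The coefficient of $\delta^2$ gives
$$0=4\|YY'\|_F^2+2\operatorname{tr}(YY')^2\ge2\|YY'\|_F^2.$$
So the row spaces belonging to different parts are orthogonal, and so are the column spaces. The joint row space of $L(Z_\alpha)$ has dimension at least $|\alpha|$, and these dimensions add up to at most $n$. Hence $L$ is a direct sum of blocks with $|\alpha|$ columns and $|\alpha|$ parameters.

The Jacobian of $f^0$ is thus block diagonal, up to a signed permutation of its rows. Choosing the other blocks generically, we can apply its nonsingularity and Lemma 2.4(ii) to each block separately.

*Step 3: parts with $|\alpha|=1$ or $3$.* The vectors $\pm\mathbf 1_\alpha$ are fixed by $G$. Let $e^\pm$ be their preimages under $\Lambda$. If $h\in Z_\alpha$ and $\xi$ represents $\Lambda(h)$, then (4.4) gives $\langle h,e^\pm\rangle\le\pm\sum\xi_i$. Taking $h=e^+$ shows that $e^-=-e^+$. Hence
$$\langle Lh,E\rangle=\sum_i\xi_i,\qquad E:=Le^+. \tag{4.5}$$

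In a positive cluster the block is symmetric, its eigenvalues are the $\xi_i$ with $i\in\alpha$, and $E$ is its identity.

In the zero cluster, the block of $E$ has orthonormal columns. Suppose that $\xi_i>0$ for all $i\in\alpha$. Then (4.5) forces $E$ to map each right singular vector of the block to the corresponding left one. So the block is $E$ times a positive definite symmetric matrix. Such $h$ form an open subset of $Z_\alpha$. By linearity, the block is always symmetric in the left basis given by $E$. Conversely, when it is positive definite, (4.5) shows that the $\xi_i$ are positive, so they are its eigenvalues.

For $|\alpha|=1$ we obtain type I. Let $|\alpha|=3$. The permutations of a triple with a repeated entry form one cyclic orbit. So every positive triple of this kind is the spectrum of exactly one matrix of the block. By shifting, the same holds for every such triple. The block therefore contains a rank-one projection, say $e_1e_1^T$, and its degenerate matrices are exactly those in $\operatorname{span}\{I,e_1e_1^T\}$.

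Modulo this plane, a third generator has zero $(1,1)$ entry and a traceless lower $2\times2$ corner. The corner is nonzero by Lemma 2.4(ii). A rotation and a scaling make it $\operatorname{Diag}(1,-1)$, which gives the matrix in (III). By (4.3), $Q_3$ has no zero with $y\ne0$. Hence it is definite.

*Step 4: parts with $|\alpha|=2$.* Modulo the double sign change, each of the lists $(1,1)$ and $(1,0)$ has two signed permutations. So the degenerate matrices of the block form exactly two lines. One is spanned by a matrix with orthonormal columns, and the other by a matrix of rank one.

In suitable bases the block is therefore (4.1), where we temporarily append a zero row if necessary. Lemma 2.4(ii) on $y=0$ gives $(u_1,u_2)\ne0$, and on $x=0$ it gives $(u_1,u_3)\ne0$. By (4.2), $Q_2$ has no zero off these lines either. So $Q_2$ is definite. In particular $u_2u_3\ne0$, so no row was appended. Rescaling $y$ gives type II. □

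We now transfer this splitting to $A$. We use the bases and coordinates of Lemma 4.2, and let $n_2$ be the number of its blocks of type II.

**Lemma 4.3.** *The reduction* (2.1) *can be chosen, without changing $L$, so that $F$ is the direct sum of*

- *one symmetric block for each block of $L$ of type* I *or* III, *and*
- *one block $[M_1,\dots,M_{n_2}]$, where each $M_i$ has two columns and $M_i^TM_j=0$ for $i\ne j$.*

*Proof.* Fix a part $\alpha$. Define a symmetric family $H$ and a constant orthogonal projection $P_0$ as follows.

(a) If $\alpha$ lies in the $j$th positive cluster, let $H=F_j$, and let $P_0$ project onto the coordinates of the block.

(b) If $\alpha$ is of type I or III in the zero cluster, let $H=\widehat{F_0}$. Let $P_0$ project onto the vectors $(v,v)$ supported on the rows and columns of the block.

(c) If $\alpha$ is of type II, let $H=F_0^TF_0$, and let $P_0$ project onto its two column coordinates.

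Form $H^\varepsilon(h)$ from $F^\varepsilon(h)$ in the same way, and extend it holomorphically. The projection $P_0$ commutes with every $H^0(h)$. Call $h\in\mathbb C^n$ *resonant* if the restrictions of $H^0(h)$ to the range and the kernel of $P_0$ have a common eigenvalue.

A *continuation at $h$* is a holomorphic germ $P(\varepsilon,h')$ at $(0,h)$ such that
$$P^2=P,\qquad PH^\varepsilon(h')=H^\varepsilon(h')P,\qquad P(0,\cdot)=P_0. \tag{4.6}$$
Our aim is to construct one at $h=0$.

At a nonresonant point the Riesz projection is a continuation. Any other continuation commutes with it, and commuting idempotents at distance less than one are equal. Nonresonant points are dense, so continuations are unique wherever they exist. Consequently they are symmetric, they are real for real arguments, and they glue together.

A continuation also exists at each real $h$ of depth at most one. Indeed, Lemma 2.4(i) gives $H^\varepsilon=\sum\theta_i\Pi_i$ near $(0,h)$, with analytic eigenvalues and projections. At generic nearby real $h'$, the projection $P_0$ is a sum of some of the $\Pi_i(0,h')$. By analyticity the same sum works for all nearby $h'$. The corresponding sum of the $\Pi_i(\varepsilon,h')$ satisfies (4.6).

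Next we choose real vectors $h_0$ and $e$ such that $e$ is nonresonant and all resonant points on the complex line $h_0+\tau e$ are real and of depth at most one.

In cases (a) and (b), let $e$ be the direction of the coordinate $z$ of the block. Choose $h_0$ so that the real line avoids the points of depth at least two, which form a set of dimension at most $n-2$. On the range of $P_0$ the eigenvalues are $\theta_i+\tau$. On its kernel they are real constants or, in case (b), $-\theta_i-\tau$. So all resonances are real.

In case (c), take $e\in Z_\alpha$ with singular values $a_1>a_2>0$, and take $h_0\in Z_{\alpha^c}$ generic. Resonance means $\tau^2a_i^2=\theta_j^2$, where $\theta_j>0$ is a singular value of another block. Such points are real and have depth one.

We now use the argument behind Hartogs' continuity principle. Choose $R$ larger than $|\tau|$ for each of the finitely many resonances. Continuations exist on the disc $\{h_0+\tau e:|\tau|\le R\}$. By homogeneity they also exist on the circles $\{\delta h_0+\tau e:|\tau|=R\}$, $0\le\delta\le1$. The moments
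$$\oint_{|\tau|=R}\tau^lP(\varepsilon,h+\tau e)\,d\tau,\qquad l=0,1,\dots,$$
are holomorphic on a connected neighborhood of $\{0\}\times[0,h_0]$. They vanish near $(0,h_0)$, and hence everywhere on that neighborhood. Thus, for $(\varepsilon,h)$ near $(0,0)$, the function $\tau\mapsto P(\varepsilon,h+\tau e)$ extends holomorphically to the disc, and the identities (4.6) persist. Its value at the centre,
$$\widetilde P(\varepsilon,h):=\frac1{2\pi i}\oint_{|\tau|=R}P(\varepsilon,h+\tau e)\,\frac{d\tau}\tau,$$
is a continuation at $0$.

Fix a small $\varepsilon>0$, and put $P_\alpha(c):=\widetilde P(\varepsilon,(c-c^*)/\varepsilon)$. This is an analytic orthogonal projection commuting with $H(c)$. Letting $c\to c^*$ in the direction $e$ shows that $P_\alpha(c^*)$ commutes with $H^0(e)$, and so with its spectral projection $P_0$. Being close to $P_0$, it equals $P_0$.

Choose analytic orthonormal bases of the ranges that extend the standard ones at $c^*$. Write them as $V_\alpha$ in cases (a) and (c), and as $2^{-1/2}\begin{bmatrix}U_\alpha\\ V_\alpha\end{bmatrix}$ in case (b).

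Near $(0,h)$, for generic small real $h$, all the $\widetilde P$ are spectral projections. There, different parts select disjoint sets of eigenvalues or singular values. In case (b) the selected eigenvalues are also disjoint from their negatives, so $\widetilde P\operatorname{Diag}(I,-I)\widetilde P=0$. The resulting orthogonality relations hold identically, by analyticity. Hence the columns of all the $V_\alpha$ are orthonormal, and so are those of all the $U_\alpha$.

In case (b), invariance gives $F_0V_\alpha=U_\alpha B$ and $F_0^TU_\alpha=V_\alpha B$ with $B$ symmetric. In case (c), the matrices $F_0V_\alpha$ are orthogonal to each other and to all the $U_{\alpha'}$. Completing the left basis gives the asserted form. The derivative $L$ is unchanged because $F(c^*)=0$ and the bases are unchanged at $c^*$. □

**Lemma 4.4.** *Let $g$ be the traceless part of a $3\times3$ block in Lemma 4.3, or one of the $M_i$. After an analytic change of coordinates with derivative $I$ at $c^*$, the following hold.*

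(i) *$g$ vanishes on $\{x=y=0\}$.*

(ii) *On $\{y=0\}$, $g$ has a repeated eigenvalue, respectively equal singular values.*

(iii) *If $g=M_i$, then $g$ has rank at most one on $\{x=0\}$.*

*Proof.* The derivative $g'(c^*)$ has rank two. Apply Lemma 2.2(ii) at a generic $h_0$ with $x=y=0$. It shows that $g^{-1}(0)$ has positive $(n-2)$-dimensional measure in every neighborhood of $c^*$. Lemma 2.3 then gives (i).

Let $\eta$ denote the remaining coordinates. The map
$$\tilde g(x,\zeta,\eta):=g(x,x\zeta,\eta)/x$$
is analytic near $0$, and $\tilde g(0,\zeta,0)=\partial_xg(c^*)+\zeta\,\partial_yg(c^*)$. Reduce it as in Lemma 2.4 to a traceless symmetric $2\times2$ matrix $\hat g$, which vanishes exactly where the two values collide. By the form of the linear blocks, $\partial_\zeta\hat g(0)\ne0$.

Apply Lemma 2.2(ii) at a generic $h_0$ with $y=0$. It yields sets of collisions of positive $(n-1)$-dimensional measure on which $x\ne0$ and $(x,y/x,\eta)$ is arbitrarily small. By Lemma 2.3, $\hat g$ vanishes on an analytic graph $\zeta=\zeta(x,\eta)$ through $0$. Thus the values collide on the hypersurface $y=x\zeta(x,\eta)$, which contains $\{x=y=0\}$ and is tangent to $\{y=0\}$.

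For $M_i$, repeat the argument with $x$ and $y$ exchanged, taking for $\hat g$ the column that belongs to the small singular value. This gives a second hypersurface, tangent to $\{x=0\}$. Straightening the hypersurfaces proves the lemma. □

We can now prove the main result.

**Theorem 4.1.** *Let $m\ge n$, and let $A$ be a real analytic map from a neighborhood of $c^*\in\mathbb R^n$ to $\mathbb R^{m\times n}$. The following are equivalent.*

(i) *The ISVP is well posed at $c^*$ in the sense of* (1.4).

(ii) *$c^*\in\operatorname{cl}\mathcal S$, and every $J\in\partial_{Q|\mathcal S}f(c^*)$ is nonsingular.*

(iii) *There are analytic orthogonal matrices $U(c),V(c)$ near $c^*$ such that $U^TAV$ is a direct sum of blocks* (I)–(III), *padded with zero rows. The variables $x,y,z$ of all the blocks together form an analytic coordinate system centred at $c^*$. The coefficients $p,q$ of each block are analytic functions satisfying the stated inequality.*

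*If such a decomposition has $n_2$ blocks of type* II *and $n_3$ of type* III, *then $n_2\le m-n$. For all data in $\operatorname{int}K$ close enough to $\sigma^*$, the number of solutions near $c^*$ is*
$$N(c^*)=\frac{2^t\,t!\,s_1!\cdots s_k!}{2^{n_2}\,3^{n_3}}. \tag{4.7}$$

*Proof.* Lemma 2.1 shows that (i) and (ii) are equivalent.

Assume (i), and use Lemmas 4.3 and 4.4. All the changes below preserve the differentials of $x,y,z$ and the bases at $c^*$. So the new variables are again coordinates, and $p(c^*),q(c^*)$ are the constants of Lemma 4.2. A $1\times1$ block is already of type I.

*The $3\times3$ blocks.* On $\{y=0\}$ the analytic matrix $g/x$ has a double and a simple eigenvalue. Extend its simple unit eigenvector analytically off the hypersurface, and take it as the first basis vector. Then the $(1,2)$ and $(1,3)$ entries, and the traceless part of the lower $2\times2$ corner, are divisible by $y$. The quotient of the last one equals $\operatorname{Diag}(1,-1)$ at $c^*$. An analytic rotation and a rescaling of $y$ make it $\operatorname{Diag}(1,-1)$ everywhere. Defining $x$ and $z$ from the diagonal entries gives type III.

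*The matrices $M_i$.* On $\{x=0\}$ the analytic matrix $M_i/y$ has rank one. Rotate the two columns analytically so that the second one vanishes there. After rescaling $x$, that column is $xu^{(2)}$, with $u^{(2)}$ an analytic unit vector. On $\{y=0\}$ the first column is then $x$ times an analytic unit vector orthogonal to $u^{(2)}$. The component of the first column along $u^{(2)}$ can therefore serve as the new $y$. Restoring the index $i$, we have
$$M_i=\big[\,w_i+y_iu_i^{(2)},\ \ x_iu_i^{(2)}\,\big],\qquad w_i=x_ia_i+y_ib_i,$$
with analytic vectors $a_i,b_i$.

Since $M_i^TM_j=0$ for $i\neq j$, all the vectors $w_i$ and $u_i^{(2)}$ are mutually orthogonal. We work in the orthogonal complement of the $u_i^{(2)}$, and project the $a_i,b_i$ into it. By Lemma 4.2, the pairs $a_i,b_i$ span mutually orthogonal planes at $c^*$. We claim that there are mutually orthogonal analytic plane fields containing the $w_i$.

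For $j\ge2$, the identity $\langle w_1,w_j\rangle=0$ gives an analytic function $g_j$ with
$$\langle a_1,w_j\rangle=-y_1g_j,\qquad \langle b_1,w_j\rangle=x_1g_j.$$
This function vanishes on $\{x_j=y_j=0\}$, so $g_j=x_jg_j'+y_jg_j''$ with analytic coefficients. Choose an analytic vector $v$ with $\langle v,a_j\rangle=g_j'$ and $\langle v,b_j\rangle=g_j''$ for all $j\ge2$. Then $a_1+y_1v$ and $b_1-x_1v$ span a plane field that contains $w_1$ and is orthogonal to the other $w_j$. Passing to its orthogonal complement and repeating proves the claim.

On $\{y_i=0\}$, the quotient $w_i/x_i$ is a unit section of the $i$th plane field. Extend it to an analytic orthonormal basis $u_i^{(1)},u_i^{(3)}$ of that field. Then $w_i-x_iu_i^{(1)}$ is divisible by $y_i$. So $M_i$ is of type II in the basis $u_i^{(1)},u_i^{(2)},u_i^{(3)}$. This proves (iii).

Conversely, assume (iii). Let $\theta(c)$ list the eigenvalues of the blocks of types I and III and the singular values of those of type II. By Lemma 4.1, $\theta$ is analytic on the dense open set where no block is degenerate.

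With $p,q$ frozen, its Jacobian is block diagonal and has a uniformly bounded inverse. The derivatives of the blocks with respect to $p,q$ are $O(\|c-c^*\|)$. So the full Jacobian also has a bounded inverse near $c^*$. It follows that $\mathcal S$ is dense there. On $\mathcal S$, the vector $\sigma$ is locally a fixed signed permutation of $\theta$. Lemma 2.1 now gives (i).

Counting rows gives $n_2\le m-n$. By Lemma 3.1, we may compute $N(c^*)$ with $p,q$ frozen at $c^*$. Distribute the prescribed values among the blocks of their clusters, with signs for the eigenvalues in the zero cluster. By Lemma 4.1, each distribution gives $4^{n_2}2^{n_3}$ solutions. If the blocks were diagonal, each would give $8^{n_2}6^{n_3}$ solutions, and the total would be $|W|$. This proves (4.7). □

Taking $U,V,p,q$ constant shows that every choice of blocks compatible with $\sigma^*$ and with $n_2\le m-n$ occurs for an affine family (1.1). If $A(c)$ is symmetric positive definite, then $n_2=0$, and uniqueness of the polar decomposition gives $U=V$. Thus Theorem 4.1 also classifies the well-posed symmetric inverse eigenvalue problems.

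## 5 Consequences and examples

**Corollary 5.1.** *Assume* (1.3). *Suppose that all $s_j\le2$, and that either $t\le1$, or $t=2$ and $m=n$. Then $A$ has an analytic singular value decomposition near $c^*$, and the signed singular values form a local coordinate system.*

*Proof.* A block of type III needs a cluster of size at least three. A block of type II needs $t\ge2$ and $m>n$. So only type I occurs. □

Under these hypotheses, $f$ is nonsmooth only because the signed singular values have been replaced by their absolute values and sorted. The following examples show that the hypotheses cannot be dropped.

**Example 5.1.** Take type III with $\mu>0$ and $p=q=2$. Put $R=\sqrt{x^2+27y^2}$ and $x=R\cos\phi$. The eigenvalues are
$$\mu+z+\frac x3+\frac{2R}3\cos\frac{\phi+2\pi j}3,\qquad j=0,1,2.$$
They determine exactly $x$, $|y|$ and $z$. The problem is well posed at the origin, but it has two local solutions where a diagonal family has six.

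**Example 5.2.** Take type II with $p=0$ and $q=1$, and put $R=\sqrt{x^2+y^2}$. The squared singular values are $R^2\pm R|y|$. This well-posed $3\times2$ problem has four local solutions near its double zero. Every well-posed $2\times2$ problem has eight near a double zero.

We next consider Newton's method for perturbed data. For $c\in\mathcal S$ and $\omega\in K$, the Newton step is
$$c^+:=c-\sigma'(c)^{-1}\big(\sigma(c)-\omega\big).$$
The classical estimates involve the inverse gaps between the entries of $\omega$. The next theorem says exactly when this dependence can be removed.

**Theorem 5.1.** *Assume* (1.3). *There is a constant $C$ such that*
$$\|\sigma(c^+)-\omega\|\le C\|\sigma(c)-\omega\|^2 \tag{5.1}$$
*for all $c\in\mathcal S$ near $c^*$ and all $\omega\in K$ near $\sigma^*$ if and only if $n_2=n_3=0$.*

*Proof.* Suppose that $n_2=n_3=0$. The signed singular values $\theta$ form an analytic local diffeomorphism. Near a given $c\in\mathcal S$ we have $\sigma=w\theta$ for a signed permutation $w$. Taylor's formula gives
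$$\|w\theta(c^+)-\omega\|\le C\|\sigma(c)-\omega\|^2,$$
with $C$ independent of $w$ and $\omega$. Taking absolute values and sorting is nonexpansive and fixes $\omega$. Hence (5.1) holds.

Conversely, fix $h$ of depth zero, and let $J$ be the Jacobian of $f^0$ at $h$. By homogeneity, $Jh=f^0(h)$. Apply (5.1) to $c=c^*+\varepsilon h$ and the data $\sigma^*+\varepsilon\xi$, where $\xi\in K^*$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\lambda(LJ^{-1}\xi)=\xi$.

So the symmetric blocks of $LJ^{-1}\xi$ in the positive clusters have characteristic polynomials $\prod(\theta-\xi_i)$. The Gram matrix of the last block has characteristic polynomial $\prod(\theta-\xi_i^2)$. These polynomial identities extend from $K^*$ to all $\xi\in\mathbb R^n$. Each $\xi\in\operatorname{int}K^*$ therefore has the $|W|$ distinct preimages $J^{-1}w\xi$, $w\in W$. By (4.7), $n_2=n_3=0$. □

Our last result concerns the additive inverse eigenvalue problem. Here $\sigma$ and $\mathcal S$ refer to eigenvalues, or equivalently to singular values after a shift.

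**Theorem 5.2.** *Let $A(c)=A_0+\operatorname{Diag}(c)$, where $A_0$ is symmetric and irreducible. If $A(c^*)$ has a multiple eigenvalue, then the problem is not well posed at $c^*$, and $\partial_{Q|\mathcal S}f(c^*)$ contains a singular matrix.*

*Proof.* Widely separated $c_i$ give simple eigenvalues, so $\mathcal S$ is dense. By Theorem 4.1, it suffices to exclude well-posedness.

Suppose that it holds. Then there is a nearby well-posed point with exactly one double eigenvalue. By Corollary 5.1, the colliding eigenvalues $\theta,\theta'$ and their orthonormal eigenvectors $v,v'$ are analytic there, and $\Gamma:=\{\theta=\theta'\}$ is a hypersurface. Differentiating $v'^TAv=0$ and $v'^Tv=0$ with respect to $c_j$ gives $v_jv_j'=0$ on $\Gamma$ for every $j$.

Pass to an open piece of $\Gamma$ on which the support $T$ of $v$ is constant. The normal to $\Gamma$ has entries $v_j^2-v_j'^2$, and one of these is nonzero outside $T$. So $c_T:=(c_i)_{i\in T}$ ranges over an open subset of $\mathbb R^T$. On the other hand,
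$$c_i=\theta-(A_0v)_i/v_i\quad(i\in T),\qquad (A_0v)_j=0\quad(j\notin T).$$
Since $T$ is a proper subset and $A_0$ is irreducible, at least one equation of the second group is a nontrivial linear condition on $v$. The unit vector $v$ therefore lies in a sphere of dimension at most $|T|-2$. The first group then confines $c_T$ to a set of dimension at most $|T|-1$, which is a contradiction. □

## 6 Conclusions

We have classified the solutions at which an analytic ISVP with $n$ parameters and $n$ singular values is Lipschitz well posed. These are exactly the solutions satisfying the nonsingularity assumption (1.3) used in [17, 18, 19, 20]. Near each of them the family splits into scalar blocks and blocks of two exceptional types. The $3\times2$ block is the only structural difference between the rectangular and the square case.

Stability cannot be replaced by solvability in Theorem 4.1. Consider the symmetric Toeplitz matrices with first row $(c_1,c_2,c_3)$. They attain every spectrum [11], so every spectrum near $(1,1,1)$ is attained near the identity. Their eigenvalues are even in $c_2$, however, and equal $c_1$ and $c_1\pm c_3$ when $c_2=0$. So singular Jacobians occur in $\mathcal S$ arbitrarily close to the identity.

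Failure of (1.3) does not prevent an algorithm from converging when the data are attained exactly; see [22]. It means that no bound of the form (1.4) holds for perturbed data.
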